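\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LB}{\operatorname{lb}}
\newcommand{\CC}{\operatorname{cc}}
\newcommand{\SC}{\operatorname{sc}}
\newcommand{\UC}{\operatorname{uc}}
\newcommand{\PC}{\operatorname{pc}}

\title{\Large\textbf{Sorted Certificates: Sharp Bounds on\\ Distributionally Robust Risk from Fixed-Radius Rates}}
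\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributionally robust (DR) risk of a model is its worst expected loss over a $p$-Wasserstein ball. Chu (2026) enclosed its excess over the nominal risk between star-shaped and concave majorants of the growth rates of the loss. These two bounds can differ by a factor equal to the sample size. By sorting the rates separately at each radius, we obtain bounds that differ by a factor of at most $2$ for every measurable loss and cost. Our upper bound never exceeds Chu's. We also determine the best factor for every growth order of the rates. For star-shaped rates it is $e/(e-1)$ when $p=1$ and $1+\frac1p(1-\frac1p)^{p-1}$ when $p\ge2$. No certificate based on the distributions of the rates at single radii does better. If joint distributions at $k$ radii are available, the best factor is $1+\Theta(k^{-2})$, and an explicit certificate attains this order. Finally, we extend the sorted bounds to non-convex risk measures.
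\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bm l(z;\theta)$ be the loss of a model with parameter $\theta$ at a data point $z$. Let $\PP$ be the nominal distribution of the data, typically an empirical distribution on $N$ points. To guard against a shift in the data, one evaluates the model by
\begin{equation}\label{eq:DR}
\text{(DR risk)}\quad \mathcal R_p(\epsilon)=\sup_{\QQ\colon \mathcal W_p(\QQ,\PP)\le\epsilon}\E_{\QQ}[\bm l(Z;\theta)],
\end{equation}
where $\mathcal W_p$ is the $p$-Wasserstein discrepancy. We study two-sided bounds on the \emph{gap} $\G_p(\epsilon)=\mathcal R_p(\epsilon)-\E_{\PP}[\bm l(Z;\theta)]$.

\textbf{Certificates from Growth Rates.} A Lipschitz constant bounds the gap from above \citep{MEK}, and a norm of the gradient describes it as $\epsilon\to0$ \citep{Bartl}. \citet{Chu} avoids both kinds of regularity by using the rate $\Delta(z,t)$, the largest increase of the loss within distance $t$ of $z$. Theorem~1 of that paper states that
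\begin{equation}\label{eq:chu}
\LB_p(\epsilon)\le\G_p(\epsilon)\le\CC_p(\epsilon)
\end{equation}
for empirical $\PP$. Here $\LB_p$ averages star-shaped majorants of the rates, and $\CC_p$ is a concave majorant of their maximum. For $p=\infty$ the corresponding bounds agree wherever the rates are right-continuous. For $p<\infty$ they can be far apart. In Example~\ref{ex:linear}, each side misses the gap by a factor $\sqrt N$.

\textbf{Exact Formulas.} Strong duality gives an exact expression for \eqref{eq:DR} \citep{BM,GK,ZYG}. More recently, \citet{CFS} solved \eqref{eq:DR} for piecewise concave losses by allocating the budget among the samples, and \citet{YL} reduced robust accuracy to the margins of the samples. The general formulas follow each data point through all radii. The bound $\CC_p$ needs less information. It uses one statistic of the rates at each radius and never matches data points across radii. Tail bounds on $\Delta(Z,t)$, and histograms reported radius by radius, are information of the same kind. From such information the exact formulas cannot be evaluated, because they depend on how the different radii are coupled. To our knowledge, it was not known whether this information determines the gap up to a constant.

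\textbf{Unknown Dependence.} Bounding an expectation from marginal laws is a classical problem. The correlation gap of \citet{ADSY} compares an arbitrary coupling with the independent one. Ordered couplings of two marginals are studied by \citet{NW} and \citet{CW}. \citet{LN} showed that intersections of about $\sqrt n$ events determine the probability of a union of $n$ events up to a constant. Our problem has a continuum of ordered marginals on an unbounded range of scales. We compare their coupling with the comonotone one, and our bounds do not depend on the number of scales.

\textbf{Main Contributions.} After the preliminaries in Section~\ref{sec:pre}, we prove the following in Section~\ref{sec:theory}.
\begin{itemize}
\item We replace \eqref{eq:chu} by $\SC_p\le\G_p\le\UC_p\le\min\{\CC_p,2\SC_p\}$, where $\SC_p$ and $\UC_p$ use only the law of the rate at each single radius (Theorem~\ref{thm:main}). The ratio between the two sides drops from order $N$ to $2$, and $\PP$ need not be finitely supported.
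\item We find the best ratio for every growth order of the rates, and we prove that no certificate using the same information improves on it (Theorem~\ref{thm:main} and Proposition~\ref{prop:K}).
\item We quantify the passage from these bounds to exact duality. With joint laws at $k$ radii, the best ratio is $1+\Theta(k^{-2})$ (Theorem~\ref{thm:k}).
\item We extend the sorted bounds to monotone law-invariant risk measures, which the dual formula for expectations does not cover (Proposition~\ref{prop:risk}).
\end{itemize}
Section~\ref{sec:ex} contains two examples and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries and Notations}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $|A|$ is the Lebesgue measure of $A\subseteq\mathbb R$. A \emph{curve} is a non-decreasing function $f\colon[0,\infty)\to[0,\infty]$. For $\lambda>0$ put
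\[
M_\lambda(f)=\sup_{t\ge0}\{f(t)-\lambda t\}\in[0,\infty].
\]
By monotonicity, this supremum may be restricted to positive rational $t$. At $b>0$, the least concave and least star-shaped majorants of $f$ are
\[
\mathcal C_f(b)=\inf_{\lambda>0}\{\lambda b+M_\lambda(f)\},\qquad \mathcal S_f(b)=\sup_{t\ge b}\frac{bf(t)}{t}.
\]

\begin{notation}\label{nota}
An instance consists of a measurable space $\mathcal Z$ with measurable points, a distribution $\PP$ on $\mathcal Z$, a measurable cost $d\colon\mathcal Z^2\to[0,\infty]$ with $d(z,z)=0$, and a measurable, $\PP$-integrable loss $\bm l\colon\mathcal Z\to\mathbb R$. The parameter $\theta$ is fixed and omitted. Either $\PP$ is finitely supported, as in \citet{Chu}, or $\mathcal Z$ is a Polish space with its Borel sets. We fix $p\in[1,\infty)$ and $\epsilon>0$, and $Z$ has law $\PP$. The quantity $\mathcal W_p(\QQ,\PP)^p$ is the infimum of $\E\,d(Z',Z)^p$ over couplings with $Z'\sim\QQ$.
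\end{notation}

\begin{definition}[Rates; \citealp{Chu}]\label{def:rate}
The rate at $z$ is $\Delta(z,t)=\sup\{\bm l(z')-\bm l(z)\colon d(z',z)\le t\}$. With $f_z(t)=\Delta(z,t^{1/p})$ and $f^{\max}(t)=\operatorname{ess\,sup}f_Z(t)$, the bounds in \eqref{eq:chu} are
\[
\LB_p(\epsilon)=\E\,\mathcal S_{f_Z}(\epsilon^p),\qquad \CC_p(\epsilon)=\mathcal C_{f^{\max}}(\epsilon^p).
\]
\end{definition}

Each $f_z$ is a curve. In the Polish case, $\{z\colon f_z(t)>y\}$ is a projection of a Borel set, so $f_Z(t)$ is a random variable for the completion of $\PP$. We use the following known result.

\begin{lemma}[Strong duality; \citealp{ZYG}, Theorem 1 and Examples 1--2]\label{lem:dual}
Given Notation~\ref{nota},
\[
\G_p(\epsilon)=\inf_{\lambda>0}\Big\{\lambda\epsilon^p+\E\sup_{z'}\big[\bm l(z')-\bm l(Z)-\lambda d(z',Z)^p\big]\Big\}
=\inf_{\lambda>0}\{\lambda\epsilon^p+\E M_\lambda(f_Z)\}.
\]
\end{lemma}

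The cited statement includes $\lambda=0$, which may be dropped by monotone convergence. The second equality follows from the definition of $f_z$.

\begin{definition}[Order and $k$-radius laws]\label{def:order}
An instance has order $\alpha\in(0,\infty)$ if $\Delta(z,t)/t^\alpha$ is non-increasing in $t>0$ for $\PP$-almost every $z$. By convention, every instance has order $\infty$. The $k$-radius laws of an instance are the laws of the vectors $(\Delta(Z,t_1),\dots,\Delta(Z,t_k))$ for $t_1,\dots,t_k\ge0$.
\end{definition}

Order $1$ means that the rates are star-shaped. It holds whenever they are concave.

\section{Theoretical Analysis}\label{sec:theory}

The concave certificate keeps the largest rate at each radius. We keep all the order statistics, and we still forget which data point produced each of them.

\begin{definition}[Sorted rates and certificates]\label{def:sorted}
For $u\in(0,1)$, let
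\[
f^\downarrow_u(t)=\inf\{y\ge0\colon \PP(f_Z(t)>y)\le u\}.
\]
The lower and upper sorted certificates are
\begin{align*}
\SC_p(\epsilon)&=\inf_{\lambda>0}\Big\{\lambda\epsilon^p+\int_0^1M_\lambda(f_u^\downarrow)\dd u\Big\},\\
\UC_p(\epsilon)&=\inf_{0<a<1}\ \inf_{\lambda>0}\Big\{\frac{\lambda\epsilon^p}{1-a}+\frac1a\int_0^aM_\lambda(f_u^\downarrow)\dd u\Big\}.
\end{align*}
\end{definition}

Both depend only on the $1$-radius laws. For $N$ equally weighted points and $\frac{j-1}N\le u<\frac jN$, the number $f_u^\downarrow(t)$ is the $j$-th largest rate at radius $t^{1/p}$, so the integrals are finite sums.

Our constants come from a scalar variational problem. For $\gamma\in(0,\infty]$, $a\in(0,1)$ and $x\ge0$, let
\[
h_a(x)=(1-a)\times\begin{cases}
\min\{1,(a/x)^{\gamma/(1-\gamma)}\},&\gamma<1,\\
\one\{x<a\},&\gamma=1,\\
\big(1-(x/a)^{\gamma/(\gamma-1)}\big)_+,&\gamma>1,
\end{cases}
\]
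where $a/0=\infty$ and the last exponent is $1$ for $\gamma=\infty$. Define $K(\gamma)$ by
\begin{equation}\label{eq:K}
\frac1{K(\gamma)}=\inf_X\Big\{\E X+\sup_{0<a<1}\E h_a(X)\Big\},
\end{equation}
where $X$ ranges over non-negative random variables.

\begin{theorem}[Sharp Certificates via Sorted Rates]\label{thm:main}
Given Notation~\ref{nota}, the following hold.
\begin{itemize}
\item[\rm(a)] For every instance,
\[
\SC_p(\epsilon)\le\G_p(\epsilon)\le\UC_p(\epsilon)\le\min\{\CC_p(\epsilon),\,2\SC_p(\epsilon)\}.
\]
\item[\rm(b)] If the instance has order $\alpha\in(0,\infty]$, then $\G_p(\epsilon)\le K(\alpha/p)\SC_p(\epsilon)$. If $\alpha\le p$, then also $\LB_p(\epsilon)\le\SC_p(\epsilon)$.
\item[\rm(c)] For every $\alpha\in(0,\infty]$ and $K'<K(\alpha/p)$, there are two instances of order $\alpha$ with the same $1$-radius laws whose gaps satisfy
\[
\G_p(\epsilon)>K'\G'_p(\epsilon)\qquad\text{and}\qquad \G'_p(\epsilon)=\SC_p(\epsilon)>0.
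\]
Both have bounded losses and uniform empirical distributions.
\end{itemize}
\end{theorem}

\noindent\textit{Sketch of Proof.} The quantity $\E M_\lambda(f_Z)$ integrates, over $s>0$, the probability that $f_Z$ exceeds the line $s+\lambda t$ at some $t$. Its sorted counterpart integrates the largest such probability at a single $t$, which gives the lower bound. For the upper bound, we test each line only where it meets a fixed ray through the origin. By monotonicity, a curve that rises well above this ray stays above it on a whole interval. The function $h_a$ measures that interval, and \eqref{eq:K} optimizes the ray. Rescaled copies of the curves with the shortest intervals show that nothing is lost. Appendix~\ref{app:main} contains the full proof. \hfill$\square$

\begin{proposition}[Values of the constant]\label{prop:K}
The function $K$ is non-decreasing with values in $[1,2]$. For $\gamma\le\frac12$,
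\[
K(\gamma)=1+\gamma(1-\gamma)^{(1-\gamma)/\gamma}.
\]
For $1\le\gamma\le\infty$, we have $K(\gamma)=1/\kappa$, where $\kappa\in(0,1)$ is the unique solution of
\begin{equation}\label{eq:kappa}
\frac1\gamma\log\frac1{1-\kappa}+\Big(1-\frac1\gamma\Big)\frac\kappa{1-\kappa}=1.
\end{equation}
In particular, $K(\frac12)=\frac54$, $K(1)=\frac e{e-1}$ and $K(\infty)=2$.
\end{proposition}

The proof is in Appendix~\ref{app:K}. For example, if $p=2$ and the rates are concave, the gap lies between $\SC_2$ and $\frac54\SC_2$ for every sample size, dimension and budget. Part (c) of Theorem~\ref{thm:main} limits every possible certificate. Valid bounds that depend only on the $1$-radius laws must enclose both gaps in (c), so they cannot guarantee a ratio below $K(\alpha/p)$.

\begin{remark}[Inexact rates]
The formulas in Definition~\ref{def:sorted} are monotone and positively homogeneous in $f^\downarrow$. One may therefore insert lower estimates of the quantiles into $\SC_p$, for example from an attack, and upper estimates into $\UC_p$, for example from a verifier. If the two estimates are within a factor $c$ of each other, the resulting bounds are within a factor $2c$.
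\end{remark}

\subsection{Exactness and Tail Bounds}

Sorting loses information only when rates cross.

\begin{corollary}[Non-crossing rates]\label{cor:exact}
Suppose that, for all $z,z'$ in a set of full probability, either $f_z\le f_{z'}$ everywhere or $f_{z'}\le f_z$ everywhere. Then $\G_p(\epsilon)=\SC_p(\epsilon)$.
\end{corollary}

\begin{proof}
For $y\ge0$, we have $f_u^\downarrow(t)>y$ if and only if $u<\PP(f_Z(t)>y)$. Hence, for every instance, the layer-cake formula gives
\begin{equation}\label{eq:cake}
\begin{aligned}
\E M_\lambda(f_Z)&=\int_0^\infty\PP\Big(\bigcup_t\{f_Z(t)>s+\lambda t\}\Big)\dd s,\\
\int_0^1\big(M_\lambda(f_u^\downarrow)-s_0\big)_+\dd u&=\int_{s_0}^\infty\sup_t\PP\big(f_Z(t)>s+\lambda t\big)\dd s\qquad(s_0\ge0).
\end{aligned}
\end{equation}
Here $t$ may range over $[0,\infty)$ or over the positive rationals. If the rates do not cross, then for each $s$ the events in the union are totally ordered by inclusion. The two integrands on the right then agree. Take $s_0=0$ and apply Lemma~\ref{lem:dual}.
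\end{proof}

This covers the zero-one loss, whose rates are non-decreasing with values in $\{0,1\}$. It also covers the loss $|y-\langle x,\theta\rangle|^\alpha$ of \citet[Example 1]{Chu}. Its rate is $(c+t\|\theta\|_*)^\alpha-c^\alpha$, which is monotone in the absolute residual $c$.

The next bound has the form of the gradient certificate when $\alpha=1$. It holds at every budget, and its hypothesis concerns one radius at a time.

\begin{corollary}[Tail certificate]\label{cor:tail}
Let $0<\alpha<p$. Suppose that a random variable $V\ge0$ satisfies $\PP(\Delta(Z,t)>t^\alpha y)\le\Pr(V>y)$ for all $t>0$ and $y\ge0$. Then $\G_p(\epsilon)\le2\epsilon^\alpha\|V\|_{L^{p/(p-\alpha)}}$.
\end{corollary}

\begin{proof}
Let $\gamma=\alpha/p$ and $v=\|V\|_{L^{1/(1-\gamma)}}$. We may assume $0<v<\infty$. Comparing quantiles gives
\[
\int_0^1M_\lambda(f_u^\downarrow)\dd u\le\E\sup_{t>0}\{Vt^\gamma-\lambda t\}=(1-\gamma)(\gamma/\lambda)^{\gamma/(1-\gamma)}v^{1/(1-\gamma)}.
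\]
The choice $\lambda=\gamma v\epsilon^{\alpha-p}$ yields $\SC_p(\epsilon)\le v\epsilon^\alpha$. Apply Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Certificates from Several Radii}

Lemma~\ref{lem:dual} uses the joint law of the rate at all radii, whereas Theorem~\ref{thm:main} uses one radius at a time. To describe the range in between, let $\Gamma_k$ be the supremum of $\G_p(\epsilon)/\G'_p(\epsilon)$ over all pairs of instances with the same $k$-radius laws and with positive, finite gaps. This is the best ratio that bounds based on these laws can guarantee.

\begin{theorem}[Optimal Ratio from $k$ Radii]\label{thm:k}
Given Notation~\ref{nota}, we have $\Gamma_1=2$ and, for every $k\ge1$,
\[
1+\frac1{11k^2}\le\Gamma_k\le1+\frac{1728}{k^2}.
\]
More precisely, for each integer $m\ge4$, the polynomial certificate $\PC_{p,m}$ defined in \eqref{eq:pc} depends only on the $6(m-1)$-radius laws and satisfies
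\begin{equation}\label{eq:pcbound}
\Big(1-\frac{14}{m^2}\Big)\G_p(\epsilon)\le\PC_{p,m}(\epsilon)\le\Big(1+\frac{20}{m^2}\Big)\G_p(\epsilon).
\end{equation}
Among instances with concave rates, the $2$-radius laws determine $\G_p(\epsilon)$ exactly.
\end{theorem}

The proof is in Appendix~\ref{app:k}. As in \citet{LN}, the quadratic gain comes from Chebyshev polynomials, which we use in the form of a Jackson kernel \citep{DL}. The new step is to sum the approximation over infinitely many scales without a logarithmic loss (Lemma~\ref{lem:poly}). The lower bound embeds the dual polynomial of \citet{Spalek} into monotone curves.

\subsection{Extension to Risk Measures}

Sorting controls the whole distribution of the loss. Let $\rho$ be an extended-real functional of real random variables. Assume that it depends only on the law, is monotone in the usual stochastic order, and satisfies $\rho(X+c)=\rho(X)+c$ for constants $c\ge0$. Convexity is not assumed. For one-dimensional Wasserstein balls, distortion functionals are studied by \citet{LWW}. Here the data space and the loss are arbitrary. Define
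\[
q(u,t)=\inf\{y\in\mathbb R\colon\PP(\bm l(Z)+\Delta(Z,t)>y)\le u\},\qquad
\SC^\rho_{p,a}(\epsilon)=\sup_r\rho\big(q(aU,r(U))\big),
\]
where $a\in(0,1]$ and $U$ is uniform on $(0,1)$. The supremum is over Borel functions $r\colon(0,1)\to[0,\infty)$ with countably many values and $\int_0^1r^p\le\epsilon^p$.

\begin{proposition}[Sorted Certificates for Risk Measures]\label{prop:risk}
Let $\PP$ be finitely supported, with finite rates. For all $a\in(0,1)$ and $\epsilon'>\epsilon$,
\[
\SC^\rho_{p,1}(\epsilon)\le\sup_{Z'\sim\QQ\colon\mathcal W_p(\QQ,\PP)\le\epsilon}\rho\big(\bm l(Z')\big)\le\SC^\rho_{p,a}\big((1-a)^{-1/p}\epsilon'\big).
\]
Suppose in addition that $\bm l\ge0$ and that $\rho(X)=\int_0^\infty w(\Pr(X>y))\dd y$ for $X\ge0$, where $w$ is a non-decreasing distortion with $w(\min\{2u,1\})\le Cw(u)$. Then for $a=\frac12$ the right-hand side is at most $C\SC^\rho_{p,1}(\epsilon')$.
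\end{proposition}

The proof is in Appendix~\ref{app:risk}. Every concave distortion satisfies the last condition with $C=2$.

\section{Worked Examples}\label{sec:ex}

Both examples can be realized by Lemma~\ref{lem:realize}, and all values are computed exactly.

\begin{example}[One sensitive point]\label{ex:linear}
Take $p=2$ and $N\ge4$ equally weighted points. One has rate $\Delta=t$ and the others have rate $0$. Then $M_\lambda(f_u^\downarrow)=\frac1{4\lambda}\one\{u<1/N\}$, and
\[
\LB_2=\frac\epsilon N,\qquad\SC_2=\G_2=\frac\epsilon{\sqrt N},\qquad\UC_2=\frac{2\epsilon}{\sqrt N},\qquad\CC_2=\epsilon.
\]
The ratio between the bounds is $N$ in \eqref{eq:chu}, $2$ in Theorem~\ref{thm:main}(a) and $5/4$ in Theorem~\ref{thm:main}(b).
\end{example}

\begin{example}[Crossing rates]\label{ex:cross}
Take $p=1$, $\epsilon=\frac32$ and two equally weighted points with rates $2\cdot\one\{t\ge1\}$ and $3\cdot\one\{t\ge2\}$. The sorted rates are $2\cdot\one\{t\ge1\}+\one\{t\ge2\}$ and $2\cdot\one\{t\ge2\}$. Hence
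\[
\SC_1=2,\qquad\LB_1=\tfrac{17}8,\qquad\G_1=\UC_1=\CC_1=\tfrac52.
\]
Without the condition $\alpha\le p$, the bound $\LB_p$ can thus exceed $\SC_p$, because it follows each point across radii. By Theorem~\ref{thm:main}(a) and \eqref{eq:chu}, it does so by a factor of at most $2$.
\end{example}

\section{Conclusion}\label{sec:con}

The distributions of the rates at single radii determine the DR gap within a factor $2$. We found the best factor for each growth order, and the optimal order $1+\Theta(k^{-2})$ for $k$ radii. Our results take the rates, or bounds on them, as given and do not address the cost of computing them. Two constants remain to be made explicit. For $\frac12<\gamma<1$ we describe $K(\gamma)$ only through \eqref{eq:K}. We also do not know whether $k^2(\Gamma_k-1)$ converges, and we have not optimized the constants in Theorem~\ref{thm:k}.

\appendix

\section{Proofs of Theorems and Propositions}

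\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the maximal inequalities of Lemma~\ref{lem:max}. Write $\psi_\lambda(u)=M_\lambda(f_u^\downarrow)$. This function is non-negative and non-increasing in $u$.

\medskip\noindent\textbf{Part (a).} By \eqref{eq:cake}, $\int_0^1\psi_\lambda\le\E M_\lambda(f_Z)$. This is the classical fact that the comonotone coupling minimizes an expected maximum. Lemma~\ref{lem:dual} gives $\SC_p\le\G_p$.

Next fix $a$ and $\lambda$ with $\int_0^a\psi_\lambda<\infty$, and put $s_0=\psi_\lambda(a)<\infty$. Apply \eqref{eq:max2} to $F=(f_Z-s_0)_+/\lambda$. By \eqref{eq:cake},
\[
\lambda I(F)=\int_0^1(\psi_\lambda-s_0)_+=\int_0^a(\psi_\lambda-s_0).
\]
Therefore
\[
\E M_{\lambda/(1-a)}(f_Z)\le s_0+\lambda\,\E M_{1/(1-a)}(F)\le s_0+\frac1a\int_0^a(\psi_\lambda-s_0)=\frac1a\int_0^a\psi_\lambda.
\]
Lemma~\ref{lem:dual} with the multiplier $\lambda/(1-a)$ gives $\G_p\le\UC_p$. The choice $a=\frac12$ gives $\UC_p\le2\SC_p$. Since $\psi_\lambda\le M_\lambda(f^{\max})$, letting $a\downarrow0$ gives $\UC_p\le\CC_p$.

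\medskip\noindent\textbf{Part (b).} Put $\gamma=\alpha/p$ and $K=K(\gamma)$. Applying \eqref{eq:max1} to $F=f_Z/\lambda$ and using \eqref{eq:cake}, we get $\E M_{K\lambda}(f_Z)\le K\int_0^1\psi_\lambda$. Lemma~\ref{lem:dual} with the multiplier $K\lambda$ gives $\G_p\le K\SC_p$.

If $\alpha\le p$, then $f_Z(t)/t$ is non-increasing. Hence, for all $\lambda>0$,
\[
\LB_p(\epsilon)=\E f_Z(\epsilon^p)=\int_0^1f_u^\downarrow(\epsilon^p)\dd u\le\lambda\epsilon^p+\int_0^1\psi_\lambda.
\]

\medskip\noindent\textbf{Part (c).} We may assume $K'>0$. Choose $X$ in \eqref{eq:K} with $\E X+\bar h<1/K'$, where $\bar h=\sup_a\E h_a(X)$. Each $h_a$ is non-increasing with values in $[0,1]$. The strict inequality therefore survives if we truncate $X$ at a high level, round it up to a fine grid of positive numbers, and approximate its probabilities by rationals. So we may take $X$ uniform on a list $x_1,\dots,x_r$ of positive numbers.

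Let $g_x$ and $J_a(x)$ be as in Appendix~\ref{app:max}. Give equal weights to the $rn$ curves
\[
f_{ij}(t)=\frac1j\,g_{x_i}(jt),\qquad i\in[r],\ j\in[n].
\]
They vanish at $0$ and are bounded by $1$. For $\gamma<\infty$, each $f_{ij}(t)/t^\gamma$ is non-increasing. Put $H_n=\sum_{j\le n}1/j$. By Lemma~\ref{lem:realize}, these curves come from an instance of order $\alpha$, and we may assume $\epsilon^p=(\E X)H_n/n$. Moving the point $(i,j)$ at cost $d^p=x_i/j$ raises its loss by $1/j$. Doing so for all points uses exactly the budget, so $\G_p(\epsilon)\ge H_n/n$.

To bound $\SC_p$, fix $s,t>0$ and put $y=s+t$ and $a=t/y$. Then $f_{ij}(t)>s+t$ if and only if $jy\in J_a(x_i)$. This set is an interval, so by \eqref{eq:J} the number of such $j$ is at most
\[
1+\frac{|J_a(x_i)|}y=1+\frac{h_a(x_i)}s.
\]
Consequently $\sup_t\PP(f_Z(t)>s+t)\le(1+\bar h/s)/n$, and the supremum is $0$ for $s\ge1$. We bound it by $1$ for $s<1/n$. Then \eqref{eq:cake} gives $\int_0^1\psi_1\le(2+\bar h\log n)/n$. Taking $\lambda=1$ in Definition~\ref{def:sorted}, we obtain
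\[
\frac{\SC_p(\epsilon)}{\G_p(\epsilon)}\le\E X+\bar h+\frac2{H_n}<\frac1{K'}
\]
for large $n$. Moreover, $\SC_p(\epsilon)\ge\G_p(\epsilon)/2>0$.

For the second instance, take the $rn$ pointwise order statistics of the $f_{ij}$. Order statistics are monotone and positively homogeneous in their arguments. These curves therefore also give an instance of order $\alpha$, with the same $1$-radius laws. They do not cross, so $\G'_p(\epsilon)=\SC_p(\epsilon)$ by Corollary~\ref{cor:exact}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:K}}\label{app:K}

By \eqref{eq:J}, $h_a(x)$ is non-increasing in $\gamma$, so $K$ is non-decreasing. Taking $X=0$ shows $K\ge1$. The bound $K\le2$ will follow from $K(\infty)=2$.

To prove $1/K(\gamma)=\kappa$, it suffices to find a probability measure $\nu$ on $(0,1)$ and a random variable $X\ge0$ such that
\begin{equation}\label{eq:saddle}
x+\int h_a(x)\dd\nu(a)\ge\kappa\quad\text{for all }x\ge0,\qquad\E X+\sup_a\E h_a(X)=\kappa.
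\end{equation}

\medskip\noindent\textbf{The case $\gamma\le\frac12$.} Put $\beta=\gamma/(1-\gamma)\le1$, $c=\gamma(1-\gamma)^{1/\beta}$ and $\kappa=1/(1+c)$. Let $a_0=c\kappa=1-\kappa$ and $x_0=\gamma\kappa$. Then $a_0<x_0$ and $(a_0/x_0)^\beta=1-\gamma$.

Take $\nu$ to be the point mass at $a_0$. For $x\le a_0$, we have $h_{a_0}(x)=\kappa$. For $x\ge a_0$, the function $x+h_{a_0}(x)=x+\kappa(a_0/x)^\beta$ is convex. At $x_0$ it has derivative $0$ and value $\kappa$. This proves the first condition in \eqref{eq:saddle}.

Let $X=x_0$ with probability $\omega=a_0/\gamma<1$, and $X=0$ otherwise. Then
\[
\E h_a(X)=(1-a)\big(1-\omega+\omega\min\{1,(a/x_0)^\beta\}\big).
\]
This is a product of positive concave functions of $a$, so it is log-concave. Its logarithmic derivative at $a_0$ is
\[
-\frac1{1-a_0}+\frac{\omega\gamma}{a_0(1-\omega\gamma)}=0.
\]
Its maximum is therefore $\kappa(1-\omega\gamma)=\kappa-\E X$, which is the second condition.

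\medskip\noindent\textbf{The case $1\le\gamma\le\infty$.} The left side of \eqref{eq:kappa} increases strictly from $0$ to $\infty$, so $\kappa$ is well defined. Let $\nu$ have density $1/(\gamma(1-a))$ on $(0,\kappa)$ and an atom of mass $(1-1/\gamma)\kappa/(1-\kappa)$ at $\kappa$. Its total mass is $1$. We claim that
\begin{equation}\label{eq:nu}
\int h_a(x)\dd\nu(a)=(\kappa-x)_+.
\end{equation}
This is immediate if $\gamma\in\{1,\infty\}$ or $x\ge\kappa$. Otherwise, with $\eta=\gamma/(\gamma-1)$, the density and the atom contribute
\[
\frac{\kappa-x}\gamma-\frac{x-x^\eta\kappa^{1-\eta}}\eta\qquad\text{and}\qquad\frac{\kappa-x^\eta\kappa^{1-\eta}}\eta,
\]
whose sum is $\kappa-x$. This proves \eqref{eq:nu}, and hence the first condition.

Put $D(x)=\frac1{1-x}+(1-\frac1\gamma)\frac x{(1-x)^2}$, an increasing function on $[0,1)$, and let $c=1/D(\kappa)$. Let $X\in[0,\kappa]$ have distribution function $cD$ on $[0,\kappa]$. We claim that $\E h_a(X)\le c$, with equality for $a\le\kappa$. For $\gamma=1$ this is immediate. For $\gamma>1$, with $\eta=1$ if $\gamma=\infty$, the derivative of $x^\eta/(1-x)$ is $\eta x^{\eta-1}D(x)$. Hence
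\[
\E h_a(X)=\frac{1-a}{a^\eta}\int_0^a\eta x^{\eta-1}\Pr(X\le x)\dd x\le\frac{1-a}{a^\eta}\cdot\frac{ca^\eta}{1-a}=c,
\]
with equality for $a\le\kappa$. Integrating against $\nu$ and using \eqref{eq:nu} gives $c=\kappa-\E X$. This is the second condition. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:k}}\label{app:k}

Theorem~\ref{thm:main}(a) gives $\Gamma_k\le\Gamma_1\le2$. Part (c) with $\alpha=\infty$ gives $\Gamma_1=2$.

\medskip\noindent\textbf{Upper Bound.} Let $f_z^+(t)=\lim_{t'\downarrow t}f_z(t')$. This right-continuous version is jointly measurable in $(z,t)$ and satisfies $M_\lambda(f_z^+)=M_\lambda(f_z)$. Its $k$-dimensional laws are determined by those of $f_Z$. With the functional $\Lambda$ of Appendix~\ref{app:poly}, define
\begin{equation}\label{eq:pc}
\PC_{p,m}(\epsilon)=\inf_{\lambda>0}\big\{\lambda\epsilon^p+\lambda\,\E\Lambda(f_Z^+/\lambda)\big\}.
\end{equation}
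For every $c>0$, Lemma~\ref{lem:dual} gives
\[
\inf_{\lambda>0}\Big\{\lambda\epsilon^p+\E\sup_t[cf_Z^+(t)-\lambda t]\Big\}=c\,\G_p(\epsilon).
\]
Thus \eqref{eq:pcbound} follows from Lemma~\ref{lem:poly}.

The integrands in \eqref{eq:Lambda} are non-negative, so the expectation in \eqref{eq:pc} can be moved inside the sum and the integral. Each integrand is a polynomial of total degree at most $6(m-1)$ in two of the averages $\zeta$. By Fubini's theorem, the expectation of a monomial of degree $j$ is an integral of probabilities of the form $\PP(f_Z^+(t_1)>y_1,\dots,f_Z^+(t_j)>y_j)$. Hence $\PC_{p,m}$ depends only on the $6(m-1)$-radius laws.

Given $k$, take $m=\lfloor k/6\rfloor+1>k/6$. If $m^2\ge48$, then
\[
\Gamma_k\le\frac{m^2+20}{m^2-14}\le1+\frac{48}{m^2}.
\]
Otherwise $\Gamma_k\le2\le1+48/m^2$. In both cases $\Gamma_k\le1+1728/k^2$.

\medskip\noindent\textbf{Lower Bound.} Let $k\ge2$ and $n=k^2$, and write $\delta_x$ for the point mass at $x$. Up to normalization, the following signed measure on $\{0,\dots,n\}$ is the construction of \citet{Spalek}:
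\[
\sigma=\sum_{j=-k}^k(-1)^j\,\frac{\binom{2k}{k+j}}{\binom{2k}k}\cdot\frac{\delta_{j^2}-\delta_2}{j^2-2}.
\]
If $P$ is a polynomial of degree at most $k$, then $(P(j^2)-P(2))/(j^2-2)$ is a polynomial in $j$ of degree less than $2k$. Its $2k$-th finite difference vanishes, so $\int P\dd\sigma=0$. Also $\sigma(\{0\})=-\frac12$. Since $j^2-2\ge j(j-1)$ for $j\ge2$, the total variation of $\sigma$ is at most
\[
2\sum_{j\in\mathbb Z}\frac1{|j^2-2|}\le2\Big(\frac12+2+2\Big)=9.
\]
As in \citet{BIVW}, we normalize the positive and negative parts of $\sigma$, which have equal mass, to probability measures $\sigma_+$ and $\sigma_-$. These have the same first $k$ moments, and $\sigma_+(\{0\})=0$ while $\sigma_-(\{0\})\ge\frac19$.

Draw a size from $\sigma_\pm$, and then draw a uniformly random set $S\subseteq[n]$ of that size. Given the size, the probability that $S$ contains $j$ specified elements is a polynomial of degree $j$ in the size. By inclusion--exclusion, any $k$ of the indicators $\one\{i\in S\}$ have the same joint law under both signs. Define
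\[
f_S(t)=\begin{cases}0,&t<1,\\ i+\one\{i\in S\}\quad\text{with }i=\min\{\lfloor t\rfloor,n\},&t\ge1.\end{cases}
\]
This is a curve, and each of its values depends on at most one indicator. All probabilities are rational. After repeating curves, Lemma~\ref{lem:realize} therefore gives two instances with the same $k$-radius laws.

Under the sign $+$, the set $S$ is non-empty. By Lemma~\ref{lem:realize} we may assume $\epsilon^p=b$, where $b=\E_+\min S\in[1,n]$. Since $f_S(\min S)=\min S+1$, the first gap is at least $b+1$. On the other hand, $M_1(f_S)=\one\{S\ne\emptyset\}$. By Lemma~\ref{lem:dual} with $\lambda=1$, the second gap is at most $b+\frac89$. Both gaps are positive and finite, so
\[
\Gamma_k\ge\frac{b+1}{b+8/9}\ge1+\frac1{9k^2+8}\ge1+\frac1{11k^2}.
\]

\medskip\noindent\textbf{Concave Rates.} If $\Delta(z,\cdot)$ is concave, then so is $f_z$, and $\{t>0\colon f_z(t)>s+\lambda t\}$ is an interval. For $0<t_1<\dots<t_n$, the events $A_i=\{f_Z(t_i)>s+\lambda t_i\}$ thus occur for a consecutive set of indices. Hence
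\[
\PP\Big(\bigcup_{i\le n}A_i\Big)=\sum_{i\le n}\PP(A_i)-\sum_{i<n}\PP(A_i\cap A_{i+1}).
\]
Let the $t_i$ exhaust the positive rationals. By \eqref{eq:cake} and Lemma~\ref{lem:dual}, the $2$-radius laws determine the gap. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:risk}}\label{app:risk}

Write $\tilde{\bm l}(z,t)=\bm l(z)+\Delta(z,t)$.

\medskip\noindent\textbf{Lower Bound.} Let $0=u_0<\dots<u_n=1$ be the distinct probabilities of subsets of the support of $\PP$. On $(u_{j-1},u_j)$, the function $q(\cdot,t)$ has a constant value $q_j(t)$. For $y<q_j(t)$, the probability $\PP(\tilde{\bm l}(Z,t)>y)$ exceeds $u_{j-1}$, so it is at least $u_j$. Therefore $\PP(\tilde{\bm l}(Z,t)\ge q_j(t))\ge u_j$.

Fix a feasible $r$ and $\xi>0$. Split each interval $(u_{j-1},u_j)$ into the countably many level sets of $r$. Process the intervals from left to right, and the level sets within each interval in any enumeration. When we reach a level set of measure $v$ on which $r=t$, the mass already used is at most $u_j-v$. We can thus take unused mass $v$ from points with $\tilde{\bm l}(z,t)\ge q_j(t)$. We move it by at most $t$ to points with loss at least $q_j(t)-\xi$.

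This procedure uses total mass $1$ and produces a coupling with $\E\,d(Z',Z)^p\le\int_0^1r^p\le\epsilon^p$. Moreover, $\bm l(Z')+\xi$ stochastically dominates $q(U,r(U))$. Apply $\rho$ and let $\xi\downarrow0$.

\medskip\noindent\textbf{Upper Bound.} We split the quantile level, as in the usual estimate for the rearrangement of a sum \citep{BS}. For a feasible $\QQ$, choose a coupling with $\E\,d(Z',Z)^p<(\epsilon')^p$. Round $d(Z',Z)$ up to a fine grid to obtain $D$ with $\E D^p\le(\epsilon')^p$. Put
\[
r(u)=\inf\{t\ge0\colon\Pr(D>t)\le(1-a)u\}.
\]
Then $r$ takes values in the grid, and $\int_0^1r^p\le\E D^p/(1-a)$. For every $u$,
\[
\Pr\big(\bm l(Z')>q(au,r(u))\big)\le\Pr\big(D>r(u)\big)+\PP\big(\tilde{\bm l}(Z,r(u))>q(au,r(u))\big)\le(1-a)u+au=u.
\]
So the upper $u$-quantile of $\bm l(Z')$ is at most $q(au,r(u))$. Hence $q(aU,r(U))$ stochastically dominates $\bm l(Z')$, which proves the bound.

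Finally, let $\int_0^1r^p\le2(\epsilon')^p$. Set $\bar r(u)=r(2u)$ for $u<\frac12$ and $\bar r(u)=0$ otherwise. Then $\int_0^1\bar r^p\le(\epsilon')^p$, and for all $y$,
\[
\Pr\big(q(U/2,r(U))>y\big)\le2\Pr\big(q(U,\bar r(U))>y\big).
\]
Apply $w$ and integrate over $y$ to obtain the last assertion. \hfill$\square$

\section{Technical Lemmas and Proofs}

\subsection{Realizing prescribed rates}

\begin{lemma}\label{lem:realize}
Let $f_1,\dots,f_N$ be bounded curves with $f_i(0)=0$, and let $b>0$. There is an instance with a bounded loss and $N$ equally weighted points whose curves are $t\mapsto f_i(bt/\epsilon^p)$. Its values $\G_p(\epsilon)$ and $\SC_p(\epsilon)$ equal those of the curves $f_i$ at budget $b$.
\end{lemma}

\begin{proof}
Take $\mathcal Z=\mathbb R\times[N]$, and let $\PP$ be uniform on the points $(0,i)$. Let $d((x',i'),(x,i))$ be $|x'-x|$ if $i'=i$ and $\infty$ otherwise. The loss $\bm l(x,i)=f_i(b|x|^p/\epsilon^p)$ has the stated curves. The last assertion follows by rescaling $\lambda$ in Lemma~\ref{lem:dual} and Definition~\ref{def:sorted}.
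\end{proof}

\subsection{Maximal inequalities for random curves}\label{app:max}

Fix $\gamma\in(0,\infty]$. For $x>0$, let $g_x(v)=\min\{1,(v/x)^\gamma\}$ if $\gamma<\infty$, and let $g_x(v)=\one\{v\ge x\}$ if $\gamma=\infty$. Put $g_0\equiv1$ and
\[
J_a(x)=\{v>0\colon g_x(av)>v\}.
\]
For $x>0$ and $\gamma<\infty$, this set is described by $v<1$ and $v^{1-\gamma}<(a/x)^\gamma$. For $x>0$ and $\gamma=\infty$, it is described by $x/a\le v<1$. Also $J_a(0)=(0,1)$. In all cases $J_a(x)$ is a possibly empty subinterval of $(0,1)$, and
\begin{equation}\label{eq:J}
h_a(x)=(1-a)\,|J_a(x)|.
\end{equation}

\begin{lemma}\label{lem:max}
Let $F$ be a random curve. If $\gamma<\infty$, assume that $F(t)/t^\gamma$ is almost surely non-increasing in $t>0$. Put
\[
I(F)=\int_0^\infty\sup_{t\ge0}\Pr(F(t)>s+t)\dd s.
\]
Then
\begin{equation}\label{eq:max1}
\E M_{K(\gamma)}(F)\le K(\gamma)\,I(F).
\end{equation}
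Moreover, for every random curve $F$ and every $a\in(0,1)$,
\begin{equation}\label{eq:max2}
\E M_{1/(1-a)}(F)\le I(F)/a.
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ and $Y$ be bounded non-negative random variables with $Y\le F(T)$. Then $F(t)\ge Yg_T(t)$ for all $t>0$. For $t\ge T$ this follows from monotonicity. For $t<T$ it follows from the growth assumption, and it is trivial if $\gamma=\infty$.

In the definition of $I(F)$, substitute $s=(1-a)y$ and choose $t=ay$. Tonelli's theorem and the further substitution $y=Yv$ give
\begin{equation}\label{eq:ray}
I(F)\ge(1-a)\,\E\big|\{y>0\colon Yg_T(ay)>y\}\big|=\E\big[Yh_a(T/Y);\,Y>0\big].
\end{equation}
Here we used $g_T(aYv)=g_{T/Y}(av)$ and \eqref{eq:J}.

Write $K=K(\gamma)$. If $\E Y>0$, let $X$ have the law of $T/Y$ under the probability measure with density $Y/\E Y$. Taking the supremum over $a$ in \eqref{eq:ray} and using \eqref{eq:K}, we obtain
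\[
I(F)\ge\E Y\cdot\Big(\frac1K-\E X\Big)\ge\frac1K\,\E[Y-KT].
\]
The inequality between the outer terms is trivial if $\E Y=0$. Similarly, \eqref{eq:ray} with $\gamma=\infty$ and with $1-a$ in place of $a$ gives
\[
I(F)\ge a\,\E\Big[Y-\frac T{1-a}\Big].
\]

Let $c$ be $K$ or $1/(1-a)$, and enumerate the non-negative rationals as $t_1=0,t_2,\dots$. Let $T$ be the first maximizer of $\min\{F(t),n\}-ct$ among $t_1,\dots,t_n$, and put $Y=\min\{F(T),n\}$. As $n\to\infty$, the non-negative variables $Y-cT$ increase to $M_c(F)$. Monotone convergence gives both inequalities.
\end{proof}

\subsection{Polynomial approximation over all scales}\label{app:poly}

Fix an integer $m\ge4$ and put $n=m^2$. Define $\Phi$ on $[0,1]$ by
\[
\Phi(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^6.
\]
The square of $\sin m\vartheta/\sin\vartheta$ is an even polynomial of degree $2(m-1)$ in $\cos\vartheta$. Hence $\Phi$ is a polynomial of degree $3(m-1)$, and
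\begin{equation}\label{eq:Phi}
\Phi(0)=1,\qquad0\le\Phi(x)\le\min\{1,(nx)^{-3}\}\quad\text{for }0<x\le1.
\end{equation}
For a right-continuous curve $F$ and $0\le s<L$, let
\[
\zeta_L(s)=\int_s^L\one\{F(y-s)>y\}\,\frac{\mathrm dy}{2\sqrt{yL}}\in[0,1].
\]
Set $\zeta_L(s)=0$ for $s\ge L$. With $L$ ranging over the dyadic scales $2^j$, $j\in\mathbb Z$, define
\begin{equation}\label{eq:Lambda}
\Lambda(F)=\sum_L\Lambda_L,\qquad\Lambda_L=\int_0^\infty\Phi\big(\zeta_L(s)\big)\Big[1-\Phi\big(\zeta_{2L}(s+L/n)\big)\Big]\dd s.
\end{equation}

\begin{lemma}\label{lem:poly}
For every right-continuous curve $F$,
\[
\sup_{t\ge0}\Big\{\Big(1-\frac{14}n\Big)F(t)-t\Big\}\le\Lambda(F)\le\sup_{t\ge0}\Big\{\Big(1+\frac{20}n\Big)F(t)-t\Big\}.
\]
\end{lemma}

\begin{proof}
Let $B(L)=\sup_{t\ge0}\{\min\{F(t),L\}-t\}$. This function is non-decreasing and satisfies $0\le B(L)\le L$. The supremum is attained in $[0,L]$ by upper semicontinuity. We will compare $\Lambda_L$ with $B(2L)-B(L)$.

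If $F(y-s)>y$ for some $y\in(s,L)$, then $B(L)>s$. Therefore
\begin{equation}\label{eq:P1}
\zeta_L(s)=0\qquad\text{for }s\ge B(L).
\end{equation}
Conversely, suppose that $B(L)=y_*-t_*$ with $t_*\ge0$ and $y_*\le\min\{F(t_*),L\}$. Every $y\in(s+t_*,y_*)$ satisfies $F(y-s)\ge y_*>y$. Hence
\begin{equation}\label{eq:P2}
\zeta_L(s)\ge\frac{B(L)-s}{2\sqrt{y_*L}}\ge\frac{B(L)-s}{2L}\qquad\text{for }0\le s<B(L).
\end{equation}
Since $\int_0^\infty\min\{1,x^{-3}\}\dd x=\frac32$, it follows from \eqref{eq:Phi} that
\begin{equation}\label{eq:P3}
\int_0^{B(L)}\Phi(\zeta_L(s))\dd s\le\frac{3L}n.
\end{equation}

\medskip\noindent\textbf{Lower Bound.} By \eqref{eq:P1}, the first factor in $\Lambda_L$ equals $1$ for $s\ge B(L)$. Restrict the integral to $B(L)\le s\le B(2L)-L/n$ and apply \eqref{eq:P3} at scale $2L$. This gives
\[
\Lambda_L\ge B(2L)-B(L)-\frac{7L}n.
\]
If that range is empty, the inequality holds because $\Lambda_L\ge0$. Summing over the scales below a dyadic $L_0$ yields $\Lambda(F)\ge B(L_0)-7L_0/n$.

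Given $t$ and a finite $y$ with $0<y\le F(t)$, choose $L_0\in[y,2y)$. Then $B(L_0)\ge y-t$, so $\Lambda(F)\ge(1-14/n)y-t$. Let $y\uparrow F(t)$. The case $F(t)=0$ is trivial.

\medskip\noindent\textbf{Upper Bound.} Fix a dyadic $L_0$. Let $t_*$ attain $B(L_0)$, and put $y_*=\min\{F(t_*),L_0\}$. By \eqref{eq:P1}, the second factor in $\Lambda_L$ vanishes for $s\ge B(2L)-L/n$. If $y_*=0$, then $B(L_0)=0$ and all terms with $L<L_0$ vanish. Assume now that $y_*>0$.

For $L<y_*$, inequality \eqref{eq:P3} gives
\[
\Lambda_L\le\int_0^{B(2L)}\Phi(\zeta_L(s))\dd s\le B(2L)-B(L)+\frac{3L}n.
\]
These terms sum to at most $B(L_0)+6y_*/n$.

For $y_*\le L<L_0$, we have $B(L)=B(2L)=y_*-t_*$. Only levels $s$ with $B(L)-s>L/n$ then contribute to $\Lambda_L$. The first inequality in \eqref{eq:P2}, together with \eqref{eq:Phi}, gives
\[
\Lambda_L\le\int_{L/n}^\infty\Big(\frac{nx}{2\sqrt{y_*L}}\Big)^{-3}\dd x=\frac{4y_*}n\sqrt{\frac{y_*}L}.
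\]
These terms sum to at most $\frac{4y_*}{n(1-2^{-1/2})}\le\frac{14y_*}n$. Altogether,
\[
\sum_{L<L_0}\Lambda_L\le y_*-t_*+\frac{20y_*}n\le\Big(1+\frac{20}n\Big)F(t_*)-t_*.
\]
Bound the right-hand side by its supremum over $t_*$ and let $L_0\to\infty$.
\end{proof}

\end{document}
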